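# One filter for all thresholds: super-resolution community detection without tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the summed layers of a multilayer network can expose communities far below the usual spectral limit, but the right threshold depends on the community being sought. We ask whether one filter, fixed in advance, can replace all thresholds. It can: replace each edge weight by the inverse square root of its p-value, capped at $\sqrt N$, where $N$ is the number of nodes. We determine the eigenvector overlaps of the resulting modularity matrix with no assumption on sparsity, and we prove a limit that binds every entrywise filter. Together these give the cost of not tuning. If any filter, however well tuned, localizes an eigenvector on a community of $K=o(\sqrt N)$ nodes, then ours achieves at least the same overlap on a community of the same type with $\frac12K\sqrt{\log N}$ nodes. This factor is optimal, including the constant $\frac12$. We also find the true exponent of super-resolution for dense layers. In one range of parameters the known formula overstates the gain by a power of $N$, and in another the untuned filter beats the best threshold.

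## I. Introduction

Multilayer networks are often collapsed into one weighted network before analysis, and this step decides which structures remain visible [1,2]. Taylor, Caceres and Mucha [1] studied a community of $K$ nodes hidden in $T$ of $L$ Erdős–Rényi layers on $N$ nodes. They sum the layers, keep the pairs whose count reaches a threshold, and ask whether a dominant eigenvector of the modularity matrix localizes on the community. If a pair survives with probability $\hat\rho$ inside the community and $\hat p$ outside it, their detectability limit is

$$\hat K^*=\frac{\sqrt{N\hat p(1-\hat p)}}{\hat\rho-\hat p}.\tag{1}$$

This can lie far below the limit for the plain sum, an effect they named super-resolution. Since the best threshold changes from one community to the next, they advise trying several.

A threshold is only one function of the count. *Can some other function, chosen without knowing the community, do the work of all thresholds at once, and at what cost?* To answer, we must also know what the best tuned filter can do. Equation (1) does not settle this, even for thresholds. It comes from dense random-matrix theory, whereas a high threshold leaves a sparse graph whose extreme eigenvalues are set by hubs [3].

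Entrywise transformations have been studied extensively for spiked matrices [4–7]. When the signal perturbs each entry infinitesimally, the optimal transformation is determined by the noise law [4–6], and our question does not arise. For a hidden community with a known, fixed weight law, the likelihood ratio is used [8]. The closest comparison of filters is by Gallagher et al. [9], who examine logarithms and thresholds of p-values for large communities and find that the better choice depends on the parameters. Recent results on sparse spikes in sparse noise assume a superlogarithmic mean degree [10]. To our knowledge, no earlier work gives a guarantee that is uniform over community types, or a limit for all filters when individual edges carry strong evidence.

We supply both. Our filter is a capped, one-sided version of Abelson and Tukey's maximin contrast for ordered means [11], and its scaling is also that of higher criticism [12]. What is new is its spectral analysis, the limit for arbitrary filters, and the resulting sharp cost $\frac12\sqrt{\log N}$. For orientation, this factor is about $1.5$ at $N=10^4$ and $2.3$ at $N=10^9$.

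Section II defines the model and the filter. Section III analyzes localization, first for this filter and then for all filters. Section IV uses a time-varying network to show that the cost cannot be reduced. Section V discusses the results.

## II. Model

### A. Planted communities and edge weights

As in [1], layer $l$ is an independent Erdős–Rényi graph with edge probability $p_l\in(0,1)$, self-edges included. Within a set $\mathcal K$ of $K$ nodes and a set $\mathcal T$ of $T$ layers, this probability is raised to $\rho\ge\max_{l\in\mathcal T}p_l$. We condition on both sets.

Our arguments use only the following structure. Each pair $i\le j$ carries an independent record $\omega_{ij}=\omega_{ji}$ in a finite set. Its law is $P$ inside $\mathcal K$ and $Q$ elsewhere, and $Q$ has full support. Each record has a real weight $W$. Until Sec. IV, one may take both the record and its weight to be the number of layers containing the edge.

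We call a community *monotone* if $P/Q$ is a nondecreasing function of $W$. This holds for layer counts. To see it, raise one probability from $p_l$ to $\rho<1$. The law of the count is multiplied at $a$ by $(1-\rho+\rho y_a)/(1-p_l+p_ly_a)$, where $y_a$ is the ratio of the probabilities of $a-1$ and $a$ for the sum of the other layers. Log-concavity makes $y_a$, and hence this factor, nondecreasing. Now raise the layers one at a time, and treat $\rho=1$ by continuity.

Throughout, $N\to\infty$, $K\to\infty$ and $K\le\sqrt{N\log N}$. All laws and filters may depend on $N$. We write $u$ for the unit-norm indicator of $\mathcal K$, and $o_P(1)$ for a term tending to zero in probability.

### B. Filters

A *filter* is any real function $f$ of the record. It defines the matrix $M_f=(f(\omega_{ij}))$. Constants can be absorbed into $f$, so the modularity matrices of [1] are included.

An eigenvector is *dominant* if its eigenvalue has the largest modulus. Let $\operatorname{ov}(M)$ be the largest value of $\langle v,u\rangle^2$ over dominant unit eigenvectors $v$, with $\operatorname{ov}(0)=0$. We say that $f$ *reaches* overlap $\eta\in(0,1)$ if $\Pr[\operatorname{ov}(M_f)\ge\eta]$ stays bounded away from zero.

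Put $s_a=Q(W\ge a)$, $s_a^+=Q(W>a)$ and $\psi(s)=\min(s^{-1/2},\sqrt N)$. The *inverse-root filter* assigns to weight $a$ the value

$$\phi(a)=\frac1{s_a-s_a^+}\int_{s_a^+}^{s_a}\psi(s)\,ds .\tag{2}$$

When $s_a^+\ge1/N$, this is simply $2/(\sqrt{s_a}+\sqrt{s_a^+})$. The filter depends only on $N$ and the background law. Its modularity matrix is $B=M_{\phi-E_Q\phi}$.

Integrating $\psi$ and using Jensen's inequality gives

$$1\le\phi\le\sqrt N,\quad E_Q\phi\le2,\quad E_Q\phi^4\le2N,\quad V:=\operatorname{Var}_Q\phi\le\log N.\tag{3}$$

Let $F$ interpolate linearly between $(0,0)$ and the points $(s_a,P(W\ge a))$. Integration by parts gives

$$E_P\phi-E_Q\phi=\frac12\int_{1/N}^1\frac{F(s)-s}{\sqrt s}\,\frac{ds}s .\tag{4}$$

For small $s$, the quantity $(F(s)-s)/\sqrt s$ is the signal-to-noise ratio of the threshold that keeps a fraction $s$ of the background. Thus $\phi$ adds the signals of all thresholds, while by (3) their noise adds up to at most $\sqrt{\log N}$.

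## III. Eigenvector localization in filtered networks

### A. The inverse-root filter

#### 1. Random-matrix preliminaries

We use the following case of Theorem 2.6 and Eq. (2.4) of Benaych-Georges, Bordenave and Knowles [13]. Fix $x,y>0$. Let $Y$ be symmetric and $n\times n$, with i.i.d. centered entries on and above the diagonal. Suppose that $nEY_{ij}^2\le x^2$ and $|Y_{ij}|\le y/\sqrt{\log n}$. Then, as $n\to\infty$,

$$\|Y\|\le2x+\frac{Cy}{\sqrt{\max(1,\log(y/x))}}+o_P(1),\tag{5}$$

with $C$ universal. In particular, for fixed $y$, the norm is $o_P(1)$ whenever $nEY_{ij}^2\to0$.

Let $G(z)=\int(z-x)^{-1}d\nu(x)$, where $\nu$ is the semicircle law of variance $\sigma^2$. Let $\nu_{\theta,\sigma}$ be the compactly supported law with transform $G/(1-\theta G)$. For $\sigma>0$, it has an atom exactly when $|\theta|>\sigma$. That atom is unique, lies at $\theta+\sigma^2/\theta$, and has mass $1-\sigma^2/\theta^2$ [14]. For $\sigma=0$, the law is a point mass at $\theta$.

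**Lemma 1.** *Let $X$ be symmetric, with independent, centered, uniformly bounded entries on and above the diagonal. Suppose that*

$$\max_i\Big|\sum_jEX_{ij}^2-\sigma^2\Big|\to0,\qquad\max_i\sum_jE|X_{ij}|^3\to0.$$

*Let $u_1,\dots,u_R$ be unit-norm indicators of sets with sizes $K_r\to\infty$, where $R$ is fixed and $\langle u_r,u_s\rangle\to0$ for $r\ne s$. If $\theta_{r,N}\to\theta_r\in\mathbb R$, then for each $k$,*

$$u_1^\top\Big(X+\sum_r\theta_{r,N}u_ru_r^\top\Big)^ku_1=\int x^k\,d\nu_{\theta_1,\sigma}+o_P(1).$$

*Proof.* The third-moment condition implies $\max_{i,j}EX_{ij}^2\to0$. Suppose that $K_r\le K_s$, and expand $u_r^\top X^ku_s$ over walks from the first set to the second. Only walks that use each of their edges at least twice contribute to the mean.

For each of the finitely many shapes of such walks, choose a spanning tree rooted at the starting point and sum over labels from the leaves inward. The root contributes $K_r$. A tree edge used twice contributes $O(1)$. A tree edge used more often contributes $o(1)$, as does any edge outside the tree. The prefactor is $(K_rK_s)^{-1/2}$, so only trees with every edge used exactly twice survive.

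These walks are closed. They exist only for even $k$, and their shapes are counted by the Catalan numbers. The mean is therefore $\langle u_r,u_s\rangle\int x^kd\nu+o(1)$.

Two walks have nonzero covariance only if they share an edge and together use every edge at least twice. Their union is then connected, and the same summation bounds the variance by $O(K_r)/(K_rK_s)\to0$.

Finally, expand the power in the statement into products of terms $u_r^\top X^ju_s$. Every product involving an index other than $1$ vanishes in the limit. The remaining products are generated by the series $G/(1-\theta_1G)$. ∎

#### 2. The phase transition

**Theorem 1.** *Consider a fixed number $R$ of disjoint communities, with arbitrary laws $P_r$. Suppose that $V/\log N\to\sigma^2$ and*

$$\theta_{r,N}:=\frac{K_r(E_{P_r}\phi-E_Q\phi)}{\sqrt{N\log N}}\to\theta_r\in(0,\infty).$$

*Let $\Pi$ project onto the eigenvectors of the $R$ largest eigenvalues of $B$. Then*

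$$\|\Pi u_r\|^2=(1-\sigma^2/\theta_r^2)_++o_P(1).$$

*For $R=1$ and $\sigma<\theta_1\le\infty$, the dominant eigenvalue is simple with probability tending to one, and $\operatorname{ov}(B)=1-\sigma^2/\theta_1^2+o_P(1)$.*

*Proof.* Write

$$H:=\frac B{\sqrt{N\log N}}=X+\sum_r\theta_{r,N}u_ru_r^\top+\sum_r(Y_r-X_r).$$

Here $X$ is obtained from $H$ by refilling the community blocks with fresh background entries, $X_r$ is its $r$th block, and $Y_r$ is the $r$th block of $H$ after centering. By (3), the entries of $X$, $X_r$ and $Y_r$ are bounded by $1/\sqrt{\log N}$.

The row variance of $X_r$ is at most $K_r/N$. Since $\phi^2\le\sqrt N\phi$, the row variance of $Y_r$ is at most

$$\frac{K_r\sqrt N\,E_{P_r}\phi}{N\log N}\le\frac{\theta_{r,N}+2}{\sqrt{\log N}}.$$

Both tend to zero, so (5) gives $\|X_r\|+\|Y_r\|=o_P(1)$.

To bound $\|X\|$, fix $\varepsilon>0$, split $\phi$ according to whether $\phi\le\varepsilon\sqrt N$, and center each part. The lower part satisfies (5) with $y=\varepsilon$ and $x=\sigma+\varepsilon$. The upper part has $y=1$, and its row variance is at most

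$$\frac{E_Q\phi^4}{\varepsilon^2N\log N}\le\frac2{\varepsilon^2\log N}\to0 .$$

Letting $\varepsilon\downarrow0$ gives $\|X\|\le2\sigma+o_P(1)$. Hubs therefore produce no outliers.

By Weyl's inequalities, all but the $R$ largest eigenvalues of $H$ are at most $2\sigma+o_P(1)$, and none is below $-2\sigma-o_P(1)$. Lemma 1 applies to $X$. Hence the spectral measure of $H$ at $u_r$ converges weakly, in probability, to $\nu_{\theta_r,\sigma}$.

If this law has an atom, the atom lies above $2\sigma$ and must be carried by the top $R$ eigenvectors. The rest of the law has no atoms, so $R$ eigenvectors carry a vanishing part of it. This proves the claims for finite $\theta_r$.

If $R=1$ and $\theta_{1,N}\to\infty$, apply (5) to $Y_1/\theta_{1,N}$ instead. This gives $\|H/\theta_{1,N}-uu^\top\|=o_P(1)$, and the last claim follows. ∎

When $\sigma>0$, the transition thus occurs at the size

$$K_\phi^*=\frac{\sqrt{NV}}{E_P\phi-E_Q\phi}.\tag{6}$$

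### B. Arbitrary filters

#### 1. A limit that binds every filter

A filter may be unbounded, uncentered or very sparse. We show that dividing its matrix by its typical norm always removes these difficulties. The reason is that large entries occurring at a nonvanishing rate per row would create a hub with a larger norm still.

**Proposition 2.** *Suppose that $f$ reaches overlap $\eta$. Then there are numbers $b>0$, depending on $N$, with $Q(|f|>b)=O(N^{-2})$, for which $h=(f/b)\mathbf 1\{|f|\le b\}$ has the following properties. For every $\delta>0$,*

$$NQ(|h|>\delta)+KP(|h|>\delta)\to0.\tag{7}$$

*Moreover, $KE_Qh\to0$, and every subsequence has a further subsequence along which finite limits*

$$NE_Qh^2\to\sigma^2,\qquad KE_Ph^2\to\tau^2,\qquad KE_Ph\to\theta$$

*exist. For these limits,*

$$\text{either }\tau^2>0,\quad\text{or}\quad\theta\ne0\text{ and }\sigma^2\le(1-\eta)\theta^2.\tag{8}$$

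*Proof.* Write $M=M_f$, and fix $\zeta>0$ with $\Pr[\operatorname{ov}(M)\ge\eta]\ge2\zeta$ for large $N$. Let $b$ be the least number with $\Pr[\|M\|\le b]\ge\zeta$.

*Step 1: remove the exceptional entries.* Let $\mathcal E$ be the set of pairs with $|M_{ij}|>b$, and let $S$ be the set of their endpoints. Since $\Pr[\mathcal E=\emptyset]\ge\zeta$, independence gives $E|\mathcal E|\le\log(1/\zeta)$. Therefore

$$Q(|f|>b)=O(N^{-2}),\qquad P(|f|>b)=O(K^{-2}).$$

If $b=0$, then $\operatorname{ov}(M)\le|S|/K=o_P(1)$, a contradiction. So we may rescale to $b=1$.

Form $\tilde M$ by redrawing each entry in $\mathcal E$ from its law conditioned on $|f|\le1$. Then $\tilde M$ is independent of $\mathcal E$, and it has the law of $M$ given $\mathcal E=\emptyset$. In particular, $\Pr[\|\tilde M\|\le1]\ge\zeta$. The moments of its entries equal those of $h$ up to factors $1+o(1)$.

*Step 2: use the norm bound.* Consider the diagonal block on $\mathcal K$ or on its complement. Call its size $n$, and let $\xi$ denote one of its entries in $\tilde M$. On the event $\|\tilde M\|\le1$, every row has Euclidean norm at most one.

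Suppose that $n\Pr[|\xi|>\delta]$ stays bounded below along a subsequence. Split the indices of the block into two halves. The rows of the first half, restricted to the columns of the second, are independent. Each contains more than $\delta^{-2}$ entries of modulus above $\delta$ with probability bounded below. Some row then has norm above one with probability tending to one, a contradiction. This proves (7).

Next, $nE\xi^2=O(1)$, since otherwise Chebyshev's inequality would make the norm of a single row diverge. Also $nE\xi=O(1)$. Indeed, the sum of the block's entries divided by $n$ has mean $nE\xi$ and variance at most $2$, and its modulus is at most $\|\tilde M\|$.

These bounds give $KE_Qh\to0$ and the subsequential limits. If $\tau^2>0$, we are done, so assume $\tau=0$.

*Step 3: identify the spectral measure.* Let $a$ be the mean of a background entry of $\tilde M$, and let $w=N^{-1/2}\mathbf 1$. Then

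$$\tilde M=X+(\theta+o(1))uu^\top+Na\,ww^\top,$$

where $X$ is centered. We may assume that $Na$ converges. All row variances of $X$ tend to $\sigma^2$, and by (7) the row sums of absolute third moments tend to zero. Lemma 1 shows that the moments $u^\top\tilde M^ku$ converge in probability to those of $\nu_{\theta,\sigma}$.

*Step 4: return to $M$.* Each node lies in $S$ with probability $O(1/K)$, independently of $\tilde M$. Since $\|\tilde M^ku\|$ is bounded in probability, the restriction of $\tilde M^ku$ to $S$ has norm $o_P(1)$.

Work on the event that $\|M\|\ge1$ and $\operatorname{ov}(M)\ge\eta$, which has probability at least $\zeta$. Let $(\lambda,v)$ be a dominant eigenpair with $\langle v,u\rangle^2\ge\eta$. The matrix $M-\tilde M$ is supported on $\mathcal E$, whose size is bounded in probability, and its entries are at most $2|\lambda|$ in modulus. The eigenvalue equation therefore gives, for each $k$,

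$$\lambda\langle v,\tilde M^ku\rangle=\langle v,\tilde M^{k+1}u\rangle+\lambda\,o_P(1).$$

The case $k=0$ bounds $|\lambda|$ by a constant, outside an event of vanishing probability. Iterating, for every polynomial $q$,

$$\eta\,q(\lambda)^2\le\|q(\tilde M)u\|^2+o_P(1)=\int q^2\,d\nu_{\theta,\sigma}+o_P(1).$$

Along a subsequence, choose outcomes for which the errors vanish at every degree and $\lambda\to\lambda_0$, where $|\lambda_0|\ge1$. Approximating narrow bumps at $\lambda_0$ by polynomials gives $\nu_{\theta,\sigma}(\{\lambda_0\})\ge\eta$. The description of the atoms of $\nu_{\theta,\sigma}$ now gives (8). ∎

The same proof covers any eigenvector whose eigenvalue is at least a fixed fraction of $\|M\|$ in modulus.

We can now remove the filter from the statement. Define

$$\Theta_\delta=\max\big\{K(E_Pg-E_Qg):\ NE_Qg^2\le1,\ |g|\le\delta\big\}.$$

The variance constraint alone would give the usual chi-square criterion. The bound on $|g|$ records the effect of hubs.

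**Theorem 3.** *If any filter reaches overlap $\eta$, then $\liminf\Theta_\delta\ge(1-\eta)^{-1/2}$ for every fixed $\delta>0$.*

*Proof.* Work along a subsequence from Proposition 2. By (7), there are $\delta_N\to0$ such that $h_0=h\mathbf 1\{|h|\le\delta_N\}$ has the same limits $\sigma,\tau,\theta$, and $KE_Qh_0\to0$.

If $\tau=0$, take $g=\pm h_0/x$ for fixed $x>\sigma$. This is admissible for large $N$, so $\liminf\Theta_\delta\ge|\theta|/x$. Let $x\downarrow\sigma$ and use (8).

If $\tau^2>0$, take $g=Dh_0^2$ for any fixed $D>0$. Then $\|g\|_\infty\to0$ and $NE_Qg^2\to0$, while $K(E_Pg-E_Qg)\to D\tau^2$. Hence $\Theta_\delta\to\infty$. ∎

#### 2. The cost of not tuning

**Theorem 4.** *Let the community be monotone, with $K=o(\sqrt N)$. Fix $\gamma\in(0,1]$ with $\limsup V/\log N\le\gamma^2$; the value $\gamma=1$ is always allowed. Suppose that some filter reaches overlap $\eta$ at size $K$. Then, for the same $P$ and $Q$, the inverse-root filter satisfies $\operatorname{ov}(B)\ge\eta-o_P(1)$ at any size*

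$$\tfrac\gamma2K\sqrt{\log N}\le K'\le\sqrt{N\log N}.$$

*Proof.* Fix $\delta\le1$, and let $g$ attain $\Theta_\delta$. For a weight $a$, put $x=\sqrt{Ns_a}$. The two constraints on $g$ give

$$N\,E_Q\big[|g|\mathbf 1\{W\ge a\}\big]\le\min(\delta x^2,x).$$

By (2),

$$\sqrt N\,E_Q\big[\phi\mathbf 1\{W\ge a\}\big]=\Psi(x):=\begin{cases}x^2,&x\le1,\\2x-1,&x\ge1.\end{cases}$$

We have $\Psi(x)\ge(2-\delta)\min(\delta x^2,x)$. Equality holds at $x=1/\delta$, and the inequality follows on either side because $\Psi(x)/x^2$ is nonincreasing and $\Psi(x)/x$ is nondecreasing.

By monotonicity, $P/Q$ is a nonnegative combination of the indicators $\mathbf 1\{W\ge a\}$. Hence $E_P\phi\ge(2-\delta)\sqrt N\,E_P|g|$. Since $|E_Qg|\le N^{-1/2}$ and $E_Q\phi\le2$,

$$\frac{K(E_P\phi-E_Q\phi)}{\sqrt N}\ge(2-\delta)\Theta_\delta-\frac{4K}{\sqrt N}.\tag{9}$$

Apply Theorem 3 and let $\delta\downarrow0$. At size $K'$, every subsequential limit in Theorem 1 then satisfies $\theta_1\ge\gamma(1-\eta)^{-1/2}$ and $\sigma\le\gamma$. Thus $1-\sigma^2/\theta_1^2\ge\eta$. ∎

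### C. Scaling behavior and the limit of super-resolution

We now specialize to layer counts. Fix $p_l=p$ and $\rho\in(p,1]$, and suppose that $L/\log^3N\to\infty$. Put

$$\mu=\frac{T(\rho-p)}{\sqrt{Lp(1-p)}},\qquad\frac{\mu^2}{2\log N}\to\beta\in(0,1).$$

Here the summation limit of [1] is $\sqrt N/\mu$, only logarithmically below $\sqrt N$. Define

$$\alpha(\beta)=\begin{cases}\frac12-\beta,&\beta\le\frac14,\\(1-\sqrt\beta)^2,&\beta\ge\frac14.\end{cases}$$

**Corollary 5.** *(a) Let $K=\lfloor N^c\rfloor$ with $0<c\le\frac12$. If $c>\alpha(\beta)$, then $\operatorname{ov}(B)\to1$ in probability. If $c<\alpha(\beta)$, then $\operatorname{ov}(M_f)\to0$ in probability for every filter of the counts.*

*(b) Let $\beta<\frac14$, and let $\hat K^*_{\min}$ be the minimum of Eq. (1) over thresholds with $\hat p\ge1/N$. Then*

$$K_\phi^*/\hat K^*_{\min}\to1/\sqrt{8\pi\beta}.$$

*Proof.* Let $\bar\Phi$ be the standard normal tail. We use Cramér's theorem in Feller's form [15]: for a sum of independent Bernoulli variables with standard deviation $d\to\infty$, the standardized upper tail at $t$ is asymptotic to $\bar\Phi(t)$, uniformly over $|t|=o(d^{1/3})$.

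The variances under $P$ and $Q$ differ by a factor $1+O(T/L)=1+o(1/\log N)$. With $t=(a-Lp)/\sqrt{Lp(1-p)}$, we therefore have

$$s_a\sim\bar\Phi(t),\qquad P(W\ge a)\sim\bar\Phi(t-\mu),$$

uniformly for $|t|=O(\sqrt{\log N})$. In this range, consecutive values of $s_a$ have ratio tending to one. For $s_{a+1}\ge1/N$, it follows that

$$Q(a)\phi(a)^2=4\tanh\big(\tfrac14\log(s_a/s_{a+1})\big)\sim\log(s_a/s_{a+1}).$$

Summing and using (3) gives $V\sim\log N$.

Put $J(t)=\bar\Phi(t-\mu)/\bar\Phi(t)^{1/2}$, and define $t_N\sim\sqrt{2\log N}$ by $\bar\Phi(t_N)=1/N$. Equation (4) becomes

$$E_P\phi=O(1)+\big(\tfrac12+o(1)\big)\int_0^{t_N}J(t)\,\frac{-\bar\Phi'(t)}{\bar\Phi(t)}\,dt.\tag{10}$$

At $t=\sqrt{2x\log N}$, we have $J(t)=N^{x/2-(\sqrt x-\sqrt\beta)_+^2+o(1)}$. Over $x\le1$, the exponent is largest at $x=\min(4\beta,1)$. Hence $E_P\phi=N^{1/2-\alpha(\beta)+o(1)}$.

For $c>\alpha(\beta)$, Theorem 1 applies with $\theta_1=\infty$. For $c<\alpha(\beta)$, Eq. (9) gives $\Theta_1\to0$, so Theorem 3 excludes any positive overlap along any subsequence. This proves (a).

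For (b), Mills' ratio gives $J(2\mu+y)\sim J(2\mu)e^{-y^2/4}$ for bounded $y$. Up to a constant, the right side is also an upper bound whenever $2\mu+y\ge3\mu/2$. On $[0,3\mu/2]$, the function $J$ is smaller than $J(2\mu)$ by a power of $N$.

Since $t_N-2\mu\to\infty$, dominated convergence in (10) gives $E_P\phi\sim2\sqrt\pi\,\mu J(2\mu)$. Thresholds with $\hat p\ge\frac12$ have $\hat K^*\ge\sqrt N$, so the same estimates give $\hat K^*_{\min}\sim\sqrt N/J(2\mu)$. Substituting in (6) proves (b). ∎

Part (b) shows that the untuned filter *beats the best tuned threshold* for $1/(8\pi)<\beta<1/4$, by a factor approaching $\sqrt{2\pi}$.

Part (a) corrects Eq. (1). At $t=2\mu$, that formula gives $N^{1/2-\beta+o(1)}$ for every $\beta$. For $\beta>1/4$, this is below the limit of every filter by a factor $N^{2(\sqrt\beta-1/2)^2+o(1)}$.

The curve $\alpha(\beta)$ is the Ingster–Donoho–Jin boundary for detecting $K$ shifted coordinates among $N$ [12,16]. At the level of exponents, then, a filtered eigenvector can find the community exactly when one member could detect it from its own row of counts.

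## IV. The cost is unavoidable in time-varying networks

Consider cliques that are present at the start of a recording and last for an unknown time. Fix $p_l=p$, let $L\ge\log N/\log(1/p)$, and plant a clique in layers $1,\dots,T$. The record of a pair is now its whole history, so competing filters may choose any window, weighting or threshold.

Let $W$ be the number of consecutive layers, starting from the first, that contain the edge. Then $s_T=p^T$ and $P/Q=p^{-T}\mathbf 1\{W\ge T\}$, so the community is monotone.

Each weight $a$ with $p^{a+1}\ge1/N$ contributes $4(1-\sqrt p)/(1+\sqrt p)$ to $E_Q\phi^2$. The other weights contribute at most $1/p$ in total. Thus

$$\frac V{\log N}\to\gamma_p^2:=\frac{4(1-\sqrt p)}{(1+\sqrt p)\log(1/p)},$$

and Theorem 4 holds with $\gamma=\gamma_p$.

**Theorem 6.** *Fix an integer $m\ge1$ and $0<c<\gamma_p/(2\sqrt m)$. For any $m$ filters, there are persistences $T$ and sizes $K\to\infty$, $K=o(\sqrt N)$, such that:*

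1. *At size $K$, summing the first $T$ layers and thresholding at $T$ gives a modularity matrix with positive limiting overlap.*
2. *At size $K'=\lceil cK\sqrt{\log N}\rceil$, all $m$ filters have overlap $o_P(1)$.*

*Proof.* Fix $\varepsilon>0$ so small that

$$\kappa:=\frac{2c\sqrt m\,(1+\varepsilon)}{\gamma_p\sqrt{1-2\varepsilon}}<1 .$$

Consider the $n\sim(1-2\varepsilon)\log N/\log(1/p)$ values of $T$ with $N^{-1+\varepsilon}\le p^T\le N^{-\varepsilon}$. For each, set $K=\lceil(1+\varepsilon)\sqrt{Np^T}\rceil$.

The tuned filter is $\mathbf 1\{W\ge T\}-p^T$. After division by $\sqrt{Np^T}$, its entries are at most $N^{-\varepsilon/2}$ in modulus, and its community block is constant. The argument of Theorem 1, using (5) and Lemma 1 with $\sigma=1$ and $\theta_1=1+\varepsilon$, gives overlap $1-(1+\varepsilon)^{-2}$. This proves the first claim for any such $T$.

We now choose $T$. For each of the given filters $f$, let $b_0\ge0$ be least with $Q(|f|>b_0)\le N^{-3/2}$, and put $f_0=|f|\mathbf 1\{|f|\le b_0\}$. The functions $e_T=p^{-T/2}\mathbf 1\{W\ge T\}$ satisfy $E_Qe_Te_{T'}=p^{|T-T'|/2}$. So, for any set $\mathcal G$ of persistences,

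$$E_Q\Big(\sum_{T\in\mathcal G}e_T\Big)^2\le A|\mathcal G|,\qquad A=\frac{1+\sqrt p}{1-\sqrt p}.$$

By Cauchy–Schwarz, fewer than $n/m$ values of $T$ satisfy $E_Qf_0e_T>(mA\,E_Qf_0^2/n)^{1/2}$. Choose a $T$ at which this inequality fails for all $m$ filters. Since $E_Pf_0=p^{-T/2}E_Qf_0e_T$, each filter then obeys

$$K'E_Pf_0\le(\kappa+o(1))\sqrt{NE_Qf_0^2}.\tag{11}$$

Suppose that one of them reaches a positive overlap at size $K'$ along a subsequence, and apply Proposition 2. Since $Q(|f|>b)=O(N^{-2})$, we have $b\ge b_0$ for large $N$. Hence

$$f_0/b\le|h|\le f_0/b+\mathbf 1\{|f|>b_0\}.$$

Also $K'P(|f|>b_0)\le K'p^{-T}N^{-3/2}\to0$. Therefore (11) gives $\limsup K'E_P|h|\le\kappa\sigma$.

This implies $|\theta|\le\kappa\sigma$. Together with (7), it also implies $\tau^2\le\delta\kappa\sigma$ for every $\delta>0$, so $\tau=0$. As $\kappa<1$, this contradicts (8). ∎

Taking $m=1$, Theorems 4 and 6 match. For every fixed $p$, the least possible cost of a single filter in this model is asymptotically $\frac{\gamma_p}2\sqrt{\log N}$, and the inverse-root filter attains it. Since $\gamma_p\to1$ as $p\to1$, the constant $\frac12$ in the general guarantee is optimal.

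Thresholds do much worse. By Eq. (1), using the threshold $W\ge t$ for a clique of persistence $T$ costs a factor of order at least $p^{-|t-T|/2}$. Any $m$ fixed thresholds of $W$ therefore lose a factor $N^{1/(4m)-o(1)}$ on some clique.

## V. Discussion

The need for tuning found in [1] comes largely from restricting filters to thresholds. Our results can be summarized as follows.

- One filter, determined by the background alone, competes with every tuned filter on every monotone community with $K=o(\sqrt N)$. Its cost in community size is at most $\frac12\sqrt{\log N}$.
- No single filter has a smaller worst-case cost, and no bounded collection of filters improves its order.
- Hubs limit super-resolution. For dense layers, the best exponent among all filters is $\alpha(\beta)$, and the inverse-root filter attains it.

These conclusions have limits. They are asymptotic, and we report no simulations. The background law is assumed known. Theorem 4 compares filters for a given record and weight, so it does not locate an unknown time window. Theorem 3 concerns eigenvectors of entrywise-filtered matrices, and does not bind message passing [8] or nonlinear Laplacians [17].

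Two questions remain open. The first is the exact cost of not tuning within narrower families, such as layer counts at one fixed density, where it may be smaller than the worst case. The second is whether the same guarantee holds when the p-values are replaced by empirical ranks, which would remove the need to know the background.

## References

[1] D. Taylor, R. S. Caceres and P. J. Mucha, *Super-resolution community detection for layer-aggregated multilayer networks*, Phys. Rev. X **7**, 031056 (2017); arXiv:1609.04376.

[2] D. Taylor, S. Shai, N. Stanley and P. J. Mucha, *Enhanced detectability of community structure in multilayer networks through layer aggregation*, Phys. Rev. Lett. **116**, 228301 (2016).

[3] M. Krivelevich and B. Sudakov, *The largest eigenvalue of sparse random graphs*, Combin. Probab. Comput. **12**, 61 (2003).

[4] T. Lesieur, F. Krzakala and L. Zdeborová, *MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel*, Allerton Conference (2015).

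[5] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, *Optimality and sub-optimality of PCA I: spiked random matrix models*, Ann. Statist. **46**, 2416 (2018).

[6] M. J. Feldman, *Spectral properties of elementwise-transformed spiked matrices*, arXiv:2311.02040.

[7] B. Moniri and H. Hassani, *Signal-plus-noise decomposition of nonlinear spiked random matrix models*, arXiv:2405.18274.

[8] Y. Deshpande and A. Montanari, *Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time*, Found. Comput. Math. **15**, 1069 (2015).

[9] I. Gallagher, A. Jones, A. Bertiger, C. Priebe and P. Rubin-Delanchy, *Spectral embedding of weighted graphs*, arXiv:1910.05534.

[10] I. Dumitriu, JD Flynn and Z. Wang, *BBP phase transition for a doubly sparse deformed model*, arXiv:2603.04832.

[11] R. P. Abelson and J. W. Tukey, *Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order*, Ann. Math. Statist. **34**, 1347 (1963).

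[12] D. Donoho and J. Jin, *Higher criticism for detecting sparse heterogeneous mixtures*, Ann. Statist. **32**, 962 (2004).

[13] F. Benaych-Georges, C. Bordenave and A. Knowles, *Spectral radii of sparse random matrices*, arXiv:1704.02945.

[14] F. Benaych-Georges and R. R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math. **227**, 494 (2011).

[15] W. Feller, *Generalization of a probability limit theorem of Cramér*, Trans. Amer. Math. Soc. **54**, 361 (1943).

[16] Yu. I. Ingster, *Some problems of hypothesis testing leading to infinitely divisible distributions*, Math. Methods Statist. **6**, 47 (1997).

[17] Y. Ma and D. Kunisky, *Nonlinear Laplacians: tunable principal component analysis under directional prior information*, arXiv:2505.12528.
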